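\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem*{result*}{Result}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cY}{\mathcal{Y}}

\title{What does IV identify when outcomes are unrestricted?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Instrumental variables (IV) models often identify the average treatment effect in a subgroup defined by selection behavior, with no restriction on potential outcomes. Goff (2024) found exactly when this happens if the instruments take finitely many values. I give a necessary and sufficient condition that holds for arbitrary instruments, arbitrary selection models, and any parameter of the subgroup's potential outcome distribution. For means the result is quantitative: with outcomes in the unit interval, the worst-case length of the identified set equals an approximation error determined by the selection model, and Goff's condition says that this error is zero. With finite instruments, exactly three things can happen to the subgroup's distribution of a potential outcome. It is identified, or it is identified only up to bounded reweighting, or no feature of it is identified. With infinite instruments the answer is governed by an $f$-divergence, and further cases appear. An application to vector monotonicity gives closed-form answers for discrete and continuous instruments.
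\end{abstract}

\section{Introduction}

The local average treatment effect (LATE) theorem of Imbens and Angrist (1994) restricts how individuals select into treatment, and leaves their potential outcomes free. Goff (2024) calls identification of this kind \emph{outcome-nonrestrictive}, and characterizes it for instruments with finite support. His theorem says that the mean of $Y_i(t)$ in a subgroup of response types is identified if and only if the indicator of the subgroup is a linear combination of the counterfactual indicators for taking treatment $t$. He calls such a representation a \emph{binary combination}.

That theorem leaves three questions open. What is the necessary and sufficient condition when the instruments are continuous, or otherwise take infinitely many values? When the condition fails, by how much does identification fail? And which parameters other than the mean survive its failure? This paper answers all three.

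The answers are easiest to state for a binary treatment. Let $D_g(z)$ be the treatment taken by response type $g$ at instrument value $z\in\cZ$, and let $C$ be the set of types that make up the subgroup.

\begin{result*}[binary treatment]
Let the instruments have any distribution. Suppose the selection model allows always-takers and never-takers, and that $C$ contains neither. There is a number $\delta\in[0,1]$, given for finite $\cZ$ by
\[
\delta=\min_{\alpha}\ \max_{g\in C}\Big|1-\sum_z\alpha(z)D_g(z)\Big|
\quad\text{subject to}\quad \sum_z\alpha(z)D_g(z)=0\ \text{ for all } g\notin C,
\]
with the following properties.
\begin{enumerate}[(a)]
\item The average treatment effect in $C$ is identified if and only if $\delta=0$. With outcomes in $[0,1]$, the worst-case length of its identified set is exactly $2\delta$.
\item If $0<\delta<1$, a feature of the distribution of $(Y_i(0),Y_i(1))$ in $C$ is identified if and only if it depends only on the marginals, and is unchanged when either marginal is reweighted by a density bounded above and away from zero.
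\item If $\delta=1$ and $\cZ$ is finite, no nonconstant feature of that distribution is identified.
\end{enumerate}
\end{result*}

Theorem \ref{thm:gap} establishes (a) and gives the corresponding condition for any finite set of treatments. Theorem \ref{thm:wald} shows that in compact selection models, under a mild condition on the subgroup, every identified mean is the limit of one fixed sequence of Wald ratios. Theorem \ref{thm:all} gives a single criterion for all parameters of the subgroup's outcome distribution. It contains (b) and (c), and also settles the case $\delta=1$ with infinite $\cZ$. There the answer is richer: under vector monotonicity with two continuous instruments, for example, there is a natural subgroup for which the null sets of each potential outcome are identified and nothing else is.

Besides Goff (2024), who builds on the response matrices of Heckman and Pinto (2018), the closest work is Navjeevan, Pinto and Santos (2023) (NPS). NPS allow general instruments, in a model dominated by an identified measure. They show that an unconditional moment of the latent variables is identified exactly when its integrand lies in the closure of the range of a linear map. My condition $\delta=0$ is a closure condition of this kind, and that idea is theirs. As Goff (2024) explains, however, their result does not give necessity for a conditional mean, which is a ratio of two moments that may both be unidentified. Theorem \ref{thm:gap} supplies this necessity for arbitrary instruments and without a dominating measure. To my knowledge, the exact worst-case length and the classification of nonlinear parameters are new even for finite instruments.

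Work on partial identification is also related. Mogstad, Santos and Torgovitsky (2018) and Bai et al.\ (2024) use linear programs to describe identified sets at a given distribution of the data. Poirier and S{\l}oczy\'nski (2024) bound an average effect using a given estimand whose weights are identified functions of covariates. Here the weights depend on latent types, they are optimized over, and the resulting bound is shown to be unimprovable by any use of the data. The duality between worst-case ambiguity and best approximation is familiar from optimal recovery (see Donoho 1994). Other borrowed tools are credited where they are used.

Section \ref{sec:setup} sets up the model. Section \ref{sec:means} treats means and treatment effects, and Section \ref{sec:all} treats arbitrary parameters. Section \ref{sec:app} applies the results to vector monotonicity. Proofs are in Appendix \ref{app:proofs}.

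\section{Defining identification with general instruments}\label{sec:setup}

\subsection{Setup and notation}

Treatments lie in a finite set $\cT$. The instruments $Z_i$ take values in an arbitrary measurable space $\cZ$. Their distribution $P_Z$ is observed, so I hold it fixed. When $\cZ$ is finite or countable, each of its points is taken to have positive probability.

A \emph{response type} is a function $g:\cZ\to\cT$. A \emph{selection model} is a set $\cG$ of response types, with a $\sigma$-algebra that makes $(g,z)\mapsto g(z)$ measurable. Write $D^{[t]}_g(z)=\one(g(z)=t)$. Individual $i$ has a type $G_i\in\cG$ and potential outcomes $\tilde Y_i=(Y_i(t))_{t\in\cT}$. Outcomes lie in a Borel set $\cY\subseteq\R$ with at least two points, normalized so that $0,1\in\cY$.

\subsection{IV model assumptions}

The researcher sees $(Y_i,T_i,Z_i)$, where
\begin{equation}\label{eq:model}
T_i=G_i(Z_i),\qquad Y_i=Y_i(T_i),\qquad Z_i\text{ is independent of }(G_i,\tilde Y_i).
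\end{equation}
The \emph{latent distribution} $P$ of $(G_i,\tilde Y_i)$ may be any probability measure on $\cG\times\cY^{\cT}$. Write $P\sim P'$ if $P$ and $P'$ generate the same distribution of observables.

Call two finite nonnegative measures $(\sigma,\sigma')$ on $\cG$ a \emph{$t$-balanced pair} if
\[
\int D^{[t]}_g(z)\,\sigma(dg)=\int D^{[t]}_g(z)\,\sigma'(dg)\qquad\text{for $P_Z$-almost every } z .
\]
These are two groups of individuals that send the same mass into treatment $t$ at almost every instrument value. Balance is preserved by scaling, by swapping $\sigma$ with $\sigma'$, and by countable sums of finite total mass.

\begin{lemma}\label{lem:obs}
$P\sim P'$ if and only if, for every $t\in\cT$ and Borel $B\subseteq\cY$, the measures $P(G_i\in\cdot\,,Y_i(t)\in B)$ and $P'(G_i\in\cdot\,,Y_i(t)\in B)$ form a $t$-balanced pair.
\end{lemma}

\subsection{Outcome-nonrestrictive identification}

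Fix a nonempty measurable subgroup $C\subseteq\cG$, with indicator $c$. Let $\mathscr P_c$ be the set of latent distributions with $P(G_i\in C)>0$. For $P\in\mathscr P_c$, let $F^P$ be the distribution of $\tilde Y_i$ given $G_i\in C$, with marginals $F^P_t$. The following definition is that of Goff (2024).

\begin{definition}
A parameter $\theta$ is \textbf{outcome-nonrestrictive identified} (for short, identified) if $\theta(P)=\theta(P')$ whenever $P,P'\in\mathscr P_c$ and $P\sim P'$.
\end{definition}

The leading parameters are the means $\mu^t_c=\E[Y_i(t)\mid G_i\in C]$ and their contrasts $\theta_\lambda=\sum_t\lambda_t\mu^t_c$, for $\lambda\in\R^{\cT}$. Contrasts include treatment effects and interaction effects. For these parameters, only distributions with integrable outcomes are considered. The \emph{worst-case length} of the identified set for a real parameter is
\[
W(\theta)=\sup\{|\theta(P)-\theta(P')| : P,P'\in\mathscr P_c,\ P\sim P'\}.
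\]

\section{A necessary and sufficient condition for means and treatment effects}\label{sec:means}

\subsection{From binary combinations to the ``gap''}

For a bounded measurable $\alpha:\cZ\to\R$, put $w(g)=\int\alpha(z)D^{[t]}_g(z)\,P_Z(dz)$. Let $R_t$ be the vector space of all functions $w$ of this form. By \eqref{eq:model} and Fubini's theorem,
\begin{equation}\label{eq:moment}
\E[\alpha(Z_i)\one(T_i=t)f(Y_i)]=\E[w(G_i)f(Y_i(t))]
\end{equation}
whenever $f(Y_i(t))$ is integrable. Fubini's theorem also shows that $(\sigma,\sigma')$ is $t$-balanced if and only if $\int w\,d\sigma=\int w\,d\sigma'$ for all $w\in R_t$.

For finite $\cZ$, the space $R_t$ is the row space $rs(A^{[t]})$ of the matrix with entries $A^{[t]}_{zg}=D^{[t]}_g(z)$. Theorems 1 and 2 of Goff (2024) say that in this case $\mu_c^t$ is identified if and only if $c\in rs(A^{[t]})$. The next definition measures how nearly $R_t$ reproduces $c$. It tolerates errors inside the subgroup, but not outside it.

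\begin{definition}\label{def:gap}
The \textbf{gap} $\delta_\lambda(c)$ is the infimum of the $d\ge0$ such that, for every probability measure $\pi$ on $\cG$,
\begin{equation}\label{eq:gap}
\inf_{w_t\in R_t,\ t\in\cT}\ \int\Big(\sum_t|\lambda_tc-w_t|-d\,c\Big)^{+}d\pi=0 .
\end{equation}
When $\lambda$ is the unit vector for treatment $t$, write $\delta_t(c)$. Condition \eqref{eq:gap} then reads $\inf_{w\in R_t}\int(|c-w|-d\,c)^+d\pi=0$.
\end{definition}

Taking $w=0$ shows that $\delta_t(c)\le1$. Dropping terms from the sum shows that $\delta_\lambda(c)\ge|\lambda_t|\delta_t(c)$. Also, $\delta_t(c)=0$ holds exactly when $c$ lies in the $L^1(\pi)$-closure of $R_t$ for every $\pi$. For finite $\cZ$ and uniform $\pi$, the infimum in \eqref{eq:gap} is the value of a linear program and is attained. Hence, for finite $\cZ$,
\begin{equation}\label{eq:finitegap}
\delta_t(c)=\min\big\{\|c-w\|_\infty : w\in rs(A^{[t]}),\ w=0\text{ outside }C\big\}.
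\end{equation}
In every model the gap has a dual description.

\begin{lemma}\label{lem:dual}
$\displaystyle \delta_t(c)=\sup\frac{\sigma(C)-\sigma'(C)}{\sigma(C)+\sigma'(C)}$, where the supremum is over $t$-balanced pairs with $\sigma(C)+\sigma'(C)>0$.
\end{lemma}

\subsection{The gap is the worst-case length of the identified set}

\begin{theorem}\label{thm:gap}
Consider any instruments, selection model and subgroup.
\begin{enumerate}[(i)]
\item $\theta_\lambda$ is identified if and only if $\delta_t(c)=0$ for every $t$ with $\lambda_t\ne0$.
\item If $\cY\subseteq[0,1]$, then
\[
W(\mu^t_c)=\delta_t(c).
\]
More generally $\delta_\lambda(c)\le W(\theta_\lambda)\le\sum_t|\lambda_t|\delta_t(c)$. If the share $P(G_i\in C)$ is identified, as it is when $C=\cG$, then $W(\theta_\lambda)=\delta_\lambda(c)$.
\item Suppose that $\cT=\{0,1\}$ and that $\cG\setminus C$ contains the always-taker and the never-taker. Then $\delta_0(c)=\delta_1(c)$. If also $\cY\subseteq[0,1]$, then $W(\mu^1_c-\mu^0_c)=2\delta_1(c)$.
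\end{enumerate}
\end{theorem}

By \eqref{eq:finitegap}, Goff's theorem is the case of (i) in which $\cZ$ is finite. Part (ii) shows that a selection model can fail his test and still guarantee narrow bounds at every distribution of the data compatible with it. For contrasts with an unidentified share, outside case (iii), the theorem determines $W(\theta_\lambda)$ only up to a factor equal to the number of treatments involved.

\medskip\noindent\emph{Remark:} A positive gap is not a problem confined to exceptional distributions. The proof constructs $P_+\sim P_-$ with the same distribution of types and different values of $\theta_\lambda$. For any $P$ with integrable outcomes and any $\varepsilon\in(0,1)$, the mixtures $(1-\varepsilon)P+\varepsilon P_\pm$ inherit these properties. Identification therefore fails on a set that is dense in total variation.

\subsection{Identifying means through limits of Wald ratios}

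In Definition \ref{def:gap} the approximating weights may depend on $\pi$, which the researcher does not know. Under a compactness condition they need not. Call a sequence $w_n\in R_t$ a \emph{limiting binary combination} for $c$ if it is uniformly bounded and $w_n(g)\to c(g)$ for every $g\in\cG$.

\begin{theorem}\label{thm:wald}
Suppose that $\cG$ is a compact metric space with its Borel $\sigma$-algebra, that $g\mapsto D^{[t]}_g$ is continuous into $L^1(P_Z)$, and that $c$ is a pointwise limit of continuous functions. Then there is a uniformly bounded sequence $w_n\in R_t$ such that
\[
\limsup_n|c(g)-w_n(g)|\le\delta_t(c)\,c(g)\qquad\text{for every } g\in\cG .
\]
In particular, $\mu_c^t$ is identified if and only if $c$ has a limiting binary combination. In that case, with $\alpha_n$ the coefficient function of $w_n$,
\begin{equation}\label{eq:wald}
\mu^t_c=\lim_{n\to\infty}\frac{\E[\alpha_n(Z_i)\one(T_i=t)Y_i]}{\E[\alpha_n(Z_i)\one(T_i=t)]}
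\end{equation}
for every $P\in\mathscr P_c$ with integrable outcomes.
\end{theorem}

The condition on $c$ holds whenever $C$ is built from finitely many open and closed sets by unions and intersections. The conditions on $\cG$ hold, for example, if $Z_i$ has a density on $\cZ=\R^J$ and $g(z)=\one(\beta_0+\beta'z\ge0)$, with $(\beta_0,\beta)$ ranging over a closed subset of the unit sphere.

\subsection{Examples to which the finite theory does \emph{not} extend}

Treatment is binary in each of the following examples.

\medskip\noindent\emph{Binary combinations are not necessary.}
Let $Z_i$ be uniform on the circle $\R/\mathbb Z$. Type $(u,\ell)$ is treated when $z\in[u,u+\ell)$, where $0<\ell_1\le\ell\le\ell_2<1$. Take $C=\cG$. A constant $\alpha$ gives $w(u,\ell)=2\ell/(\ell_1+\ell_2)$. A balanced pair is obtained by spreading mass $\ell_2$ uniformly over the shortest windows and mass $\ell_1$ uniformly over the longest. Definition \ref{def:gap} and Lemma \ref{lem:dual} then give
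\[
\delta_1(c)=\frac{\ell_2-\ell_1}{\ell_2+\ell_1}.
\]
So $\E[Y_i(1)]$ is identified if $\ell_1=\ell_2=\ell$. Yet for irrational $\ell$, no finitely supported $\alpha$ satisfies $\sum_z\alpha(z)\one(z\in[u,u+\ell))=1$ for all $u$. The sum jumps by $\alpha(u+\ell)-\alpha(u)$ at $u$, so $\alpha$ would be invariant under an irrational rotation, and hence zero.

\medskip\noindent\emph{Checking all finite submodels is not sufficient.}
Let $Z_i$ be uniform on $(0,1)^2$. For $u\in(0,1)$, allow the types $\one(z_1\ge u)$, $\one(z_2\ge u)$ and $\one((z_1+z_2)/2\ge u)$, and let $C$ be the third family. Each type switches treatment along its own line, so any finitely many of the $D^{[t]}_g$ are linearly independent. Thus $c\in R_0\cap R_1$ in every finite submodel. Now let $\sigma$ draw $u$ uniformly in the third family, and let $\sigma'$ do so in each of the first two with probability one half. Both have take-up rate $(z_1+z_2)/2$, while $\sigma(C)=1$ and $\sigma'(C)=0$. In the full model, therefore, $\delta_0(c)=\delta_1(c)=1$.

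\medskip\noindent\emph{Compactness cannot be dropped from Theorem \ref{thm:wald}.}
Let $\cZ$ be the disjoint union of $\mathbb N$ and $\mathbb N^2$. Type $a_j$ is treated only at $j$. Type $b_{jm}$ is treated only at $1,\dots,j$ and at $(j,m)$. Give $\cG$ the discrete metric, and let $C=\{a_1,a_2,\dots\}$. The members of a $1$-balanced pair agree at each $b_{jm}$, and then at each $a_j$, so $\delta_1(c)=0$. But each $w\in R_1$ satisfies $\lim_m w(b_{jm})=\sum_{l\le j}w(a_l)$. No uniformly bounded sequence in $R_1$ can therefore converge to one on $C$. This is an instance of the classical difference between weak-$*$ closure and weak-$*$ sequential closure.

\section{Outcome-nonrestrictive identification of arbitrary parameters}\label{sec:all}

\subsection{A necessary and sufficient condition}

Now let $\Phi$ be any function on the set of probability measures on $\cY^{\cT}$, with values in any set, and consider the parameter $\Phi(F^P)$. No linearity, continuity or measurability is required. Examples include quantile treatment effects, inequality indices, supports, tail indices, and the share of the subgroup who benefit from treatment.

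Identification of $\Phi(F^P)$ turns on how much mass outside $C$ is needed to hide an imbalance inside $C$. For $a,b\ge0$, let
\[
k_t(a,b)=\inf\big\{(\sigma+\sigma')(\cG\setminus C):(\sigma,\sigma')\text{ is $t$-balanced},\ \sigma(C)=a,\ \sigma'(C)=b\big\},
\]
with $\inf\emptyset=\infty$. This function is symmetric, positively homogeneous and subadditive, hence convex, and $k_t(a,a)=0$. For finite measures $F,H$ on $\cY$, let
\[
K_t(F,H)=\sup\sum_jk_t\big(F(B_j),H(B_j)\big),
\]
where the supremum is over countable Borel partitions $\{B_j\}$ of $\cY$. This is the partition form of an $f$-divergence (see Liese and Vajda 2006), with $f(r)=k_t(r,1)$ supplied by the selection model.

\begin{theorem}\label{thm:all}
Consider any instruments, selection model and subgroup. The parameter $\Phi(F^P)$ is identified if and only if
\begin{equation}\label{eq:invariance}
\Phi(F)=\Phi(H)\quad\text{whenever the marginals satisfy }K_t(F_t,H_t)<\infty\text{ for every }t\in\cT .
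\end{equation}
\end{theorem}

For distributions $F,H$ on $\cY$, write $F\equiv_tH$ if they are joined by a finite chain of distributions with $K_t$ finite at each step. Theorem \ref{thm:all} says that the $\equiv_t$-class of each marginal $F^P_t$ is identified, and that every identified $\Phi(F^P)$ is a function of these classes.

\subsection{Finite instruments: exactly three cases}

Call $F$ and $H$ \emph{comparable} if $L^{-1}F\le H\le LF$ for some finite $L$.

\begin{corollary}\label{cor:three}
For any instruments:
\begin{enumerate}[(a)]
\item if $\delta_t(c)=0$, then $F\equiv_tH$ if and only if $F=H$;
\item if $0<\delta_t(c)<1$, then $F\equiv_tH$ if and only if $F$ and $H$ are comparable;
\item if $k_t(1,0)<\infty$, then $F\equiv_tH$ for all $F$ and $H$.
\end{enumerate}
For finite $\cZ$ these cases are exhaustive. Case (a) holds when $c\in rs(A^{[t]})$. Case (b) holds when $c\notin rs(A^{[t]})$ but some vector in $rs(A^{[t]})$ is strictly positive on $C$ and zero elsewhere. Case (c) holds otherwise.
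\end{corollary}

With finite instruments, (b) is the situation in which a Wald ratio averages over the right subgroup with positive but unequal weights. The support of $F^P_t$ is then identified, and so is its tail index $\sup\{q\ge0:\int|y|^q\,dF^P_t<\infty\}$.

Most familiar parameters are lost as soon as the gap is positive. Comparable distributions are then $\equiv_t$-equivalent (Lemma \ref{lem:comp} below), and all nondegenerate Bernoulli distributions are comparable. It follows that the \emph{sign} of $\mu^{t'}_c-\mu^t_c$, and the quantile treatment effect at any level in $(0,1)$, are each identified if and only if $\delta_t(c)=\delta_{t'}(c)=0$.

\subsection{Infinite instruments: further cases}

The remaining possibility is that $\delta_t(c)=1$ and $k_t(1,0)=\infty$. Here the general form of Theorem \ref{thm:all} is needed, because selection models generate a very large class of divergences.

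\begin{proposition}\label{prop:realize}
Let $k:(0,\infty)^2\to[0,\infty)$ be symmetric, convex and positively homogeneous, with $k(1,1)=0$. There are a selection model with binary treatment and countable $\cZ$, and a subgroup, such that $k_1=k$ on $(0,\infty)^2$ and $k_1(1,0)=\infty$.
\end{proposition}

For example, let $\cY=\R$ and $k(a,b)=(a-b)^2(1/a+1/b)$, so that $K_1$ is the symmetrized $\chi^2$-divergence. By the Cauchy--Schwarz inequality, it is identified whether $F^P_1$ has moments of all orders. But it is not identified whether $F^P_1$ has finite variance, since the densities $2y^{-3}$ and $3y^{-4}$ on $[1,\infty)$ have finite $\chi^2$-divergence in both directions.

\section{Application: vector monotonicity with a limited budget}\label{sec:app}

\subsection{Background}

Let treatment be binary, and let $\cZ$ be a product of ordered sets with least element $0$. Vector monotonicity (Goff 2020; see also Mogstad, Torgovitsky and Walters 2021) requires each type to be nondecreasing in every instrument. Think of the instruments as encouragements, and let $S\subseteq\cZ$ be the combinations that a policymaker can afford. The individuals whom some affordable policy would move into treatment form the subgroup
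\[
C_S=\{g: g(0)=0\text{ and }g(z)=1\text{ for some }z\in S\}.
\]

\subsection{Discrete instruments}

\begin{proposition}\label{prop:vmfinite}
Let $\cZ$ be finite and let $\cG$ consist of all nondecreasing types. If $S\subseteq\cZ\setminus\{0\}$ has $m\ge1$ maximal elements, then for $C=C_S$,
\[
\delta_0(c)=\delta_1(c)=\frac{m-1}{m+1}.
\]
\end{proposition}

The case $m=1$ is an ordinary LATE. For $m\ge2$, Goff's theorem says that the average effect in $C_S$ is not identified. Theorem \ref{thm:gap} adds that, with outcomes in $[0,1]$, its identified set has worst-case length exactly $2(m-1)/(m+1)$. If there are two binary encouragements and only one can be afforded at a time, this is $2/3$, against an a priori length of $2$. By Corollary \ref{cor:three}, each marginal is identified exactly up to comparability.

\subsection{Continuous instruments}

Let $Z_i$ have a positive density on $\cZ=[0,1)^J$, with $J\ge2$. Let $\cG$ consist of all nondecreasing types that are continuous from above, with the $\sigma$-algebra generated by the maps $g\mapsto g(z)$. Take the budget set $S=\{z:\sum_jz_j<1\}$.

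\begin{proposition}\label{prop:vmcont}
In this model, with $C=C_S$, the parameter $\Phi(F^P)$ is identified if and only if $\Phi(F)$ depends only on the null sets of $F_0$ and the null sets of $F_1$.
\end{proposition}

The support of each potential outcome in $C_S$ thus remains identified. With $\cY=\R$, the tail index is identified on every finite grid of encouragements, but not in the continuous model.

\section{Conclusion}

The reach of an IV model that leaves outcomes free is determined by its balanced pairs, whatever the support of the instruments. The largest relative imbalance they permit within a subgroup equals the worst-case length of the identified set for a counterfactual mean. The outside mass needed to sustain each imbalance defines a divergence, which determines every identified feature of the subgroup's outcome distribution. Like Goff's theorem, these results concern the model as a whole. Particular distributions of the data may be more informative than the worst case, and I have not addressed estimation.

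\appendix
\section{Proofs}\label{app:proofs}

\subsection{Proof of Lemma \ref{lem:obs}}

For measurable $E\subseteq\cZ$, \eqref{eq:model} and Fubini's theorem give
\[
\Pr(Y_i\in B,T_i=t,Z_i\in E)=\int_E\int D^{[t]}_g(z)\,P(G_i\in dg,\,Y_i(t)\in B)\,P_Z(dz).
\]
These probabilities determine the distribution of observables. For fixed $t$ and $B$, they agree under $P$ and $P'$ for all $E$ if and only if the inner integrals agree $P_Z$-almost everywhere. \qed

\subsection{Proof of Lemma \ref{lem:dual}}

The following separation argument is also used for Theorem \ref{thm:gap}.

\begin{lemma}\label{lem:sep}
If $0\le d<\delta_\lambda(c)$, there are a probability measure $\pi$ on $\cG$ with $\pi(C)>0$ and measurable functions $h_t:\cG\to[-1,1]$ such that
\begin{equation}\label{eq:orth}
\int w\,h_t\,d\pi=0\qquad\text{for all }t\in\cT\text{ and }w\in R_t,
\end{equation}
and $\sum_t\lambda_t\int_Ch_t\,d\pi>d\cdot\pi(C)$.
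\end{lemma}

\begin{proof}
Take $\pi$ for which the infimum in \eqref{eq:gap} is positive. Give $L^1(\pi)^{\cT}$ the norm $\int\sum_t|u_t|\,d\pi$, and consider the convex set
\[
\mathcal E=\Big\{(w_t+e_t)_t: w_t\in R_t,\ \sum_t|e_t|\le d\,c\Big\}.
\]
For its elements, $\sum_t|\lambda_tc-w_t-e_t|\ge(\sum_t|\lambda_tc-w_t|-d\,c)^+$. So $(\lambda_tc)_t$ is at positive distance from $\mathcal E$. By the Hahn--Banach theorem there are bounded measurable $h_t$ with
\[
\sum_t\lambda_t\int_Ch_t\,d\pi>\sup_{\mathcal E}\sum_t\int(w_t+e_t)h_t\,d\pi .
\]
Each $R_t$ is a vector space, so finiteness of the supremum gives \eqref{eq:orth}. The supremum then equals $d\int_C\bar h\,d\pi$, where $\bar h=\max_t|h_t|$. The strict inequality forces $\int_C\bar h\,d\pi>0$. Now replace $\pi$ by the probability measure proportional to $\bar h\,d\pi$, and $h_t$ by $h_t/\bar h$, with $0/0=0$.
\end{proof}

Let $s\ge0$ be the supremum in Lemma \ref{lem:dual}. If $0\le d<\delta_t(c)$, take $\pi$ and $h_t$ from Lemma \ref{lem:sep}. The measures $(1+h_t)\,d\pi$ and $(1-h_t)\,d\pi$ form a $t$-balanced pair with ratio $\int_Ch_t\,d\pi/\pi(C)>d$. Hence $s\ge\delta_t(c)$.

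Conversely, let $d>\delta_t(c)$ and let $(\sigma,\sigma')$ be $t$-balanced. For every $w\in R_t$,
\[
\sigma(C)-\sigma'(C)=\int(c-w)\,d(\sigma-\sigma')\le d\cdot\big(\sigma(C)+\sigma'(C)\big)+\int(|c-w|-d\,c)^+\,d(\sigma+\sigma').
\]
By \eqref{eq:gap}, the last integral has infimum zero over $w$. Hence $s\le d$. \qed

\subsection{Proof of Theorem \ref{thm:gap}}

\subsubsection*{Lower bound}
Suppose that $\pi(C)>0$ and that $h_t:\cG\to[-1,1]$ satisfy \eqref{eq:orth}. Define $P_+$ and $P_-$ by drawing $G_i$ from $\pi$, and then drawing the $Y_i(t)$ independently as Bernoulli variables with means $(1\pm h_t(G_i))/2$. By \eqref{eq:orth} and Lemma \ref{lem:obs}, $P_+\sim P_-$. Moreover
\begin{equation}\label{eq:diff}
\theta_\lambda(P_+)-\theta_\lambda(P_-)=\frac1{\pi(C)}\sum_t\lambda_t\int_Ch_t\,d\pi .
\end{equation}
Lemma \ref{lem:sep} now gives $W(\theta_\lambda)\ge\delta_\lambda(c)$, for any $\cY$.

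\subsubsection*{Upper bound}
Let $P\sim P'$ belong to $\mathscr P_c$, with subgroup shares $p$ and $p'$. I claim that
\begin{equation}\label{eq:tv}
|F^P_t(B)-F^{P'}_t(B)|\le\delta_t(c)\qquad\text{for every Borel }B .
\end{equation}
Write $d=\delta_t(c)$, $x=F^P_t(B)$ and $x'=F^{P'}_t(B)$. Lemmas \ref{lem:obs} and \ref{lem:dual}, applied to $B$ and to its complement, give
\[
(1-d)\,p\,x\le(1+d)\,p'x',\qquad(1-d)\,p'(1-x')\le(1+d)\,p\,(1-x).
\]
Multiply these inequalities, so that the shares cancel, and take square roots. With $u=\sqrt{x(1-x')}$ and $v=\sqrt{x'(1-x)}$, the result is $u-v\le d\,(u+v)$. The Cauchy--Schwarz inequality gives $u+v\le1$. Hence
\[
x-x'=u^2-v^2\le d\,(u+v)^2\le d ,
\]
and \eqref{eq:tv} follows by symmetry. (This last step is the sharp comparison between total variation and Hilbert's projective metric in Cohen and Fausti 2023.)

\subsubsection*{Parts (i) and (ii)}
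If $\delta_t(c)=0$ whenever $\lambda_t\ne0$, then \eqref{eq:tv} identifies the relevant marginals, and so $\theta_\lambda$. Conversely, if $\theta_\lambda$ is identified, then $0=W(\theta_\lambda)\ge\delta_\lambda(c)\ge|\lambda_t|\delta_t(c)$ for each $t$. This proves (i).

Let $\cY\subseteq[0,1]$. Integrating \eqref{eq:tv} with $B=\cY\cap(y,1]$ over $y\in[0,1]$ gives $W(\mu^t_c)\le\delta_t(c)$. Thus $W(\theta_\lambda)\le\sum_t|\lambda_t|\delta_t(c)$, and the lower bound gives $W(\mu^t_c)=\delta_t(c)$.

Suppose now that the share is identified, so that $p=p'$. Let $\pi$ be the average of the type distributions under $P$ and $P'$. For any $w_t\in R_t$ and $d\ge0$, \eqref{eq:moment} gives
\begin{align*}
p\,\big(\theta_\lambda(P)-\theta_\lambda(P')\big)
&=\sum_t(\E_P-\E_{P'})\Big[\big(\lambda_tc(G_i)-w_t(G_i)\big)\big(Y_i(t)-\tfrac12\big)\Big]\\
&\le\int\sum_t|\lambda_tc-w_t|\,d\pi
\ \le\ d\cdot p+\int\Big(\sum_t|\lambda_tc-w_t|-d\,c\Big)^+d\pi .
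\end{align*}
For $d>\delta_\lambda(c)$ the last integral can be made arbitrarily small. Hence $W(\theta_\lambda)\le\delta_\lambda(c)$.

\subsubsection*{Part (iii)}
Since $D^{[0]}_g=1-D^{[1]}_g$, a pair with equal total masses is $0$-balanced if and only if it is $1$-balanced. Given a $1$-balanced pair, we can equalize the total masses by adding never-takers to one side. This preserves $1$-balance and the masses on $C$. Given a $0$-balanced pair, we can do the same with always-takers. By Lemma \ref{lem:dual}, $\delta_0(c)=\delta_1(c)$, and the supremum there can be taken over pairs balanced for both treatments.

For such a pair, let $\pi$ be proportional to $\sigma+\sigma'$, let $h_1$ be the density of $\sigma-\sigma'$ with respect to $\sigma+\sigma'$, and let $h_0=-h_1$. Then \eqref{eq:orth} holds. For the contrast $\mu^1_c-\mu^0_c$, the right side of \eqref{eq:diff} is twice the ratio in Lemma \ref{lem:dual}. So $W(\mu^1_c-\mu^0_c)\ge2\delta_1(c)$, and (ii) gives the reverse inequality. \qed

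\subsection{Proof of Theorem \ref{thm:wald}}

The use of convex combinations of tails follows Odell and Rosenthal (1975). Let $d=\delta_t(c)$. Take continuous $f_m\to c$ pointwise, truncated so that $0\le f_m\le1$. By hypothesis, every element of $R_t$ is continuous.

Fix $n$. I claim that there are $f$ in the convex hull of $\{f_m:m\ge n\}$ and $w\in R_t$ with
\begin{equation}\label{eq:unif}
|f-w|<d\cdot f+1/n\qquad\text{on }\cG .
\end{equation}
Suppose not. Then the convex set of pairs $\big((1-d)f-w,\ w-(1+d)f\big)$ is disjoint from the open convex set $O$ of pairs of continuous functions that are both everywhere below $1/n$. By the Hahn--Banach and Riesz theorems, there is a nonzero pair of finite signed measures $(\sigma,\sigma')$ such that
\[
\sup_{(u,u')\in O}\Big\{\int u\,d\sigma+\int u'\,d\sigma'\Big\}\le\int\big((1-d)f-w\big)\,d\sigma+\int\big(w-(1+d)f\big)\,d\sigma'
\]
for all such $f$ and $w$. The left side is finite, so $\sigma$ and $\sigma'$ are nonnegative. Normalize their combined mass to one, so that the left side equals $1/n$. The right side is bounded below on the vector space $R_t$, so the pair is $t$-balanced. Taking $w=0$ and $f=f_m$, and letting $m\to\infty$, gives
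\[
(1-d)\,\sigma(C)-(1+d)\,\sigma'(C)\ge1/n .
\]
This contradicts Lemma \ref{lem:dual}, and proves the claim.

Let $\tilde f_n$ and $w_n$ satisfy \eqref{eq:unif}. Then $|w_n|\le3$ and $\tilde f_n\to c$ pointwise, so $\limsup_n|c-w_n|\le d\,c$. If $\mu^t_c$ is identified then $d=0$, and $w_n$ is a limiting binary combination. Conversely, a limiting binary combination yields \eqref{eq:wald}, by \eqref{eq:moment} and dominated convergence, and so identifies $\mu^t_c$. \qed

\subsection{Proof of Theorem \ref{thm:all}}

\subsubsection*{Linked distributions}
Say that distributions $F,H$ on $\cY$ are \emph{$t$-linked} if there are finite measures $M,M'$ on $\cG\times\cY$ such that:
\begin{itemize}
\item $M$ and $M'$ have the same marginal on $\cG$;
\item $\big(M(\cdot\times B),M'(\cdot\times B)\big)$ is $t$-balanced for every Borel $B$;
\item $M(C\times\cdot)=qF$ and $M'(C\times\cdot)=qH$ for some $q>0$.
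\end{itemize}
Using these balanced pairs on the cells of a partition bounds $qK_t(F,H)$ by the total mass of $M+M'$. So
\begin{equation}\label{eq:linkK}
F\text{ and }H\text{ are $t$-linked}\quad\Longrightarrow\quad K_t(F,H)<\infty .
\end{equation}

The basic link swaps outcomes across a balanced pair. Let $(\sigma,\sigma')$ be $t$-balanced, with $\sigma(C)=a$, $\sigma'(C)=b$ and $a+b=1$. For any distributions $Q,Q'$ on $\cY$, the measures $M=\sigma\otimes Q+\sigma'\otimes Q'$ and $M'=\sigma'\otimes Q+\sigma\otimes Q'$ show that
\begin{equation}\label{eq:swap}
aQ+bQ'\quad\text{and}\quad bQ+aQ'\quad\text{are $t$-linked.}
\end{equation}

\begin{lemma}\label{lem:comp}
If $\delta_t(c)>0$, any two comparable distributions are joined by a finite chain of $t$-links.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:dual} there is a pair as in \eqref{eq:swap} with $\eta=a-b>0$. Suppose $L^{-1}F\le H\le LF$. Then $Q_s=(1-s)F+sH$ is a probability measure for all $s\in[-1/L,1+1/L]$. Take $s,s'\in[0,1]$ with $|s-s'|\le\eta/L$, and put $m=(s+s')/2$ and $e=(s-s')/(2\eta)$. Both $Q_{m+e}$ and $Q_{m-e}$ are probability measures, and
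\[
aQ_{m+e}+bQ_{m-e}=Q_s,\qquad bQ_{m+e}+aQ_{m-e}=Q_{s'} .
\]
So $Q_s$ and $Q_{s'}$ are $t$-linked. Finitely many such steps lead from $Q_0=F$ to $Q_1=H$.
\end{proof}

The next lemma is the main step. It allows for two different subgroup shares, and produces links in which the type distribution does not change at all.

\begin{lemma}\label{lem:chain}
Let $F,H$ be distributions on $\cY$ with $K_t(pF,p'H)<\infty$ for some $p,p'>0$. Then $F$ and $H$ are joined by a finite chain of $t$-links.
\end{lemma}

\begin{proof}
If $\delta_t(c)=0$, then $k_t(a,b)=\infty$ for $a\ne b$ by Lemma \ref{lem:dual}. So $pF=p'H$, and $F=H$. If $k_t(1,0)<\infty$, then \eqref{eq:swap} with $(a,b)=(1,0)$ links any two distributions. Assume from now on that $\delta_t(c)>0$ and $k_t(1,0)=\infty$.

Then $F$ and $H$ have the same null sets, so we may take $r=dF/dH$ with values in $(0,\infty)$. For $j\in\mathbb Z$ let $B_j=\{2^j\le r<2^{j+1}\}$. Keep only those $j$ with $H(B_j)>0$, and let $H_j=H(\cdot\mid B_j)$. Choose $t$-balanced pairs $(\sigma_j,\sigma'_j)$ with
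\[
\sigma_j(C)=pF(B_j),\qquad\sigma'_j(C)=p'H(B_j),
\]
whose mass outside $C$ is at most $k_t(pF(B_j),p'H(B_j))+2^{-|j|}$. By hypothesis $\sigma=\sum_j\sigma_j$ and $\sigma'=\sum_j\sigma'_j$ are finite, and they form a $t$-balanced pair.

Fix one retained index $l$, and define
\[
M=\sum_j\sigma_j\otimes H_j+\sigma'\otimes H_l,\qquad M'=\sum_j\sigma'_j\otimes H_j+\sigma\otimes H_l .
\]
Both have marginal $\sigma+\sigma'$ on $\cG$. For each $B$, the pair $(M(\cdot\times B),M'(\cdot\times B))$ is a sum of multiples of $t$-balanced pairs, so it is $t$-balanced. Hence the distributions
\[
F^*=\frac{p\sum_jF(B_j)H_j+p'H_l}{p+p'},\qquad H^*=\frac{p'H+pH_l}{p+p'}
\]
are $t$-linked.

On $B_j$, the density of $\sum_jF(B_j)H_j$ with respect to $H$ is $F(B_j)/H(B_j)$, which is within a factor of two of $r$. So this measure is comparable to $F$. Also $H_l\le H/H(B_l)$ and $H_l\le2^{-l}F/H(B_l)$. Therefore $F^*$ is comparable to $F$, and $H^*$ is comparable to $H$. Lemma \ref{lem:comp} completes the chain.
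\end{proof}

\subsubsection*{Necessity}
Suppose that $\Phi(F^P)$ is identified. Let $F$ and $H$ be distributions on $\cY^{\cT}$ with the same marginals. Put all individuals at one type in $C$, and draw $\tilde Y_i$ from $F$ or from $H$. By Lemma \ref{lem:obs} these two latent distributions are observationally equivalent, so $\Phi(F)=\Phi(H)$. Thus $\Phi$ depends only on the marginals.

Next let two distributions be $t$-linked through $M$ and $M'$, normalized to be probability measures. Draw $(G_i,Y_i(t))$ from $M$ or from $M'$. In both cases draw the other potential outcomes independently of $(G_i,Y_i(t))$, from the same arbitrary distribution. The condition of Lemma \ref{lem:obs} holds for $t$ by balance. It holds for every other treatment because $M$ and $M'$ have the same marginal on $\cG$. So $\Phi$ is unchanged when its $t$-th marginal moves along a $t$-link.

If $K_t(F_t,H_t)<\infty$ for every $t$, Lemma \ref{lem:chain} lets us move the marginals of $F$ to those of $H$ along links, one treatment at a time. This gives \eqref{eq:invariance}.

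\subsubsection*{Sufficiency}
Suppose that \eqref{eq:invariance} holds. Since $K_t(F_t,F_t)=0$, $\Phi$ depends only on the marginals. By \eqref{eq:linkK}, it is unchanged when its $t$-th marginal moves along a $t$-link.

Let $P\sim P'$ belong to $\mathscr P_c$, with shares $p$ and $p'$. By Lemma \ref{lem:obs}, for each Borel $B$,
\[
k_t\big(pF^P_t(B),p'F^{P'}_t(B)\big)\le(P+P')(G_i\notin C,\ Y_i(t)\in B).
\]
Summing over a partition gives $K_t(pF^P_t,p'F^{P'}_t)\le2$. By Lemma \ref{lem:chain}, $F^P_t$ and $F^{P'}_t$ are joined by a finite chain of $t$-links, for each $t$. Hence $\Phi(F^P)=\Phi(F^{P'})$. \qed

\subsection{Proof of Corollary \ref{cor:three}}

Let $d=\delta_t(c)<1$ and $L=(1+d)/(1-d)$. By Lemma \ref{lem:dual}, $k_t(a,b)<\infty$ implies $L^{-1}a\le b\le La$. So $K_t(F,H)<\infty$ implies $L^{-1}F\le H\le LF$. This gives (a). Since comparability is transitive, it also gives one direction of (b). The other direction follows from Lemma \ref{lem:comp} and \eqref{eq:linkK}. Part (c) follows from \eqref{eq:swap} and \eqref{eq:linkK}.

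Let $\cZ$ be finite. The set of values $(\sigma(C),\sigma'(C))$ over $t$-balanced pairs is a linear image of a polyhedral cone, so it is closed. If $\delta_t(c)=1$, it therefore contains $(1,0)$ by Lemma \ref{lem:dual}, and $k_t(1,0)<\infty$. Finally, by \eqref{eq:finitegap}, $\delta_t(c)=0$ if and only if $c\in rs(A^{[t]})$. By the same formula and a rescaling, $\delta_t(c)<1$ if and only if some $w\in rs(A^{[t]})$ is strictly positive on $C$ and zero elsewhere. \qed

\subsection{Proof of Proposition \ref{prop:realize}}

For each triple of integers $(a,b,m)$ with $a,b\ge2$ and $m\ge k(a,b)$, create a block of types. It has $a$ ``plus'' types in $C$, $b$ ``minus'' types in $C$, and $m$ further plus types outside $C$. For each plus type and minus type in the same block, create an instrument value at which exactly these two types are treated.

A pair $(\sigma,\sigma')$ is $1$-balanced if and only if, on each block, $\nu=\sigma-\sigma'$ gives some common mass $x\in\R$ to each plus type and $-x$ to each minus type. Write $\sigma=\nu^++\tau$ and $\sigma'=\nu^-+\tau$, with $\tau\ge0$. Then $(\sigma(C),\sigma'(C))$ is the sum of $\tau(C)(1,1)$ and, over blocks, of $|x|(a,b)$ or $|x|(b,a)$. Its coordinates are thus both zero or both positive, so $k_1(1,0)=\infty$.

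Each block contributes at least $|x|m\ge|x|k(a,b)$ to the mass outside $C$. The function $k$ is symmetric, homogeneous, subadditive and continuous on $(0,\infty)^2$, and vanishes on the diagonal. Summing over blocks therefore gives $k_1\ge k$ there.

For positive integers $a,b$ and $n\ge2$, use the block $(na,nb,\lceil nk(a,b)\rceil)$ with $x=1/n$. This gives $k_1(a,b)\le k(a,b)+1/n$. So $k_1=k$ at all positive rational points. Being convex, $k_1$ is then finite and continuous on $(0,\infty)^2$, and equals $k$ throughout. \qed

\subsection{Proofs of Propositions \ref{prop:vmfinite} and \ref{prop:vmcont}}

Both proofs use the same balanced pair. Suppose $z^1,\dots,z^m\in S\setminus\{0\}$ are such that no point of $S$ lies weakly above two of them. For $j,l=1,\dots,m$, define the types
\[
g_j(z)=\one(z\ge z^j),\qquad g'_l(z)=\one\Big(\sum_jg_j(z)\ge l\Big).
\]
They belong to $\cG$ in either model, and $\sum_jg_j=\sum_lg'_l$. Let $\sigma$ be the sum of unit masses at the $g_j$, and $\sigma'$ the sum of unit masses at the $g'_l$. The total masses are equal, so this pair is balanced for both treatments. Every $g_j$ lies in $C_S$, and so does $g'_1$, while $g'_l\notin C_S$ for $l\ge2$. Thus
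\begin{equation}\label{eq:vmpair}
\sigma(C_S)=m,\qquad\sigma'(C_S)=1,\qquad(\sigma+\sigma')(\cG\setminus C_S)=m-1 .
\end{equation}

\subsubsection*{Discrete instruments}
Let $z^1,\dots,z^m$ be the maximal elements of $S$. Then \eqref{eq:vmpair} and Lemma \ref{lem:dual} give $\delta_1(c)\ge(m-1)/(m+1)$. The function
\[
w(g)=\frac2{m+1}\sum_{j=1}^m\big(g(z^j)-g(0)\big)
\]
belongs to $R_1$, vanishes outside $C_S$, and lies between $2/(m+1)$ and $2m/(m+1)$ on $C_S$. So \eqref{eq:finitegap} gives the reverse inequality. Theorem \ref{thm:gap}(iii) gives $\delta_0(c)=\delta_1(c)$. \qed

\subsubsection*{Continuous instruments}
The map $(g,z)\mapsto g(z)$ is measurable, because $g(z)=0$ if and only if $g(q)=0$ for some rational $q\ge z$ in $\cZ$. Each point of $S$ lies below a rational point of $S$. So $C_S$ is the union, over rational $q\in S$, of the measurable sets $C_q=\{g:g(q)>g(0)\}$.

Let $(\sigma,\sigma')$ be $1$-balanced. The functions $z\mapsto\int g(z)\,\sigma(dg)$ and $z\mapsto\int g(z)\,\sigma'(dg)$ agree almost everywhere and are continuous from above, so they agree everywhere on $[0,1)^J$. Hence $\sigma(C_q)=\sigma'(C_q)$ for all $q$, and $\sigma'(C_S)=0$ implies $\sigma(C_S)=0$. Thus $k_1(1,0)=\infty$. A $0$-balanced pair becomes $1$-balanced after adding always-takers to one side, so $k_0(1,0)=\infty$ too. Therefore $K_t(F,H)<\infty$ implies that $F$ and $H$ have the same null sets.

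Conversely, for any $m\ge2$ take $z^j=(j,m-j,0,\dots,0)/(m+1)$, $j=1,\dots,m$. These points lie in $S$, and any point above two of them has coordinate sum at least one. So $k_t(m,1)\le m-1$ by \eqref{eq:vmpair}. Given $a>b>0$, choose $m\ge a/b$ and put $x=(a-b)/(m-1)\le b$. Since
\[
(a,b)=x\,(m,1)+(b-x)(1,1),
\]
subadditivity gives $k_t(a,b)\le a-b$. Thus $k_t(a,b)\le|a-b|$ for all $a,b>0$. If $F$ and $H$ have the same null sets, it follows that $K_t(F,H)\le2$. Theorem \ref{thm:all} now gives the result. \qed

\end{document}
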